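# Logarithmically Many Experts Hide the Temperature of an Activation Dense-to-sparse Gate

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen, Akbarian and Ho (2024) proposed the activation dense-to-sparse gate so that the softmax temperature of a Gaussian mixture of experts can be estimated at a polynomial rate. Their guarantee fixes the number of experts and keeps the temperature away from zero. We show how far it can be extended.

First, for every entire activation, including GELU, allowing of order $\log n$ experts makes the minimax rate for the temperature slower than every power of the sample size $n$. This happens on a fixed compact parameter space, arbitrarily close to any given model. The sigmoid behaves differently: its complex poles give a polynomial rate on the same neighborhoods, for any number of experts.

Second, the sigmoid does not help in the sparse regime. For every analytic activation with non-zero slope at the origin, every model can be reproduced at any small temperature $\tau$ with error $e^{-c/\tau}$, using polynomially many experts in $1/\tau$. A local version of this construction is sharp for the sigmoid: the sample complexity of the temperature is $e^{\Theta(1/\tau)}$, and its minimax rate is exactly of order $1/\log n$.

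## 1. Introduction

A mixture of experts (MoE) combines several predictors through input-dependent weights (Jacobs et al., 1991). The dense-to-sparse gate of Nie et al. (2022) divides the routing scores by a temperature $\tau$ before applying the softmax. Lowering $\tau$ concentrates each input on fewer experts.

With linear scores, the temperature cannot be separated from the scale of the router. Nguyen et al. (2024) removed this symmetry by passing the scores through an activation, with the sigmoid and GELU as their two examples. They state the rate $\widetilde{\mathcal O}(n^{-1/2})$ when the number of experts is known and $\widetilde{\mathcal O}(n^{-1/4})$ when it is over-specified. They conclude that the activation turns an exponential sample complexity into a polynomial one. Nguyen et al. (2025) extended the analysis to general routers, and Pham et al. (2026) proposed a related repair for sigmoid gates.

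These results leave unspecified how the constants depend on the number of fitted experts and on the smallest admissible temperature. Other work does not supply this dependence. Rastegar (2026) studies the zero-temperature limit of the population risk. In logistic regression, the cost of a low temperature is at most polynomial (Hsu and Mazumdar, 2024; Chen and Mazumdar, 2026).

The exponent $1/4$ does not involve the number of experts, so one might expect polynomial rates to survive when that number grows slowly. In this paper we determine when they do.

**Problem setup.** A mixing measure $G$ consists of a temperature $\tau=\tau(G)>0$ and finitely many components $(w_i,\beta_i,\theta_i)$, where $\theta_i=(a_i,b_i,\nu_i)$. We observe $n$ i.i.d. pairs $(X,Y)\in\mathcal X\times\mathbb R$ with conditional density
$$
p_G(y|x)=\sum_i \mathrm{Softmax}\Big(\frac{\sigma(w_i^\top x)+\beta_i}{\tau}\Big)\,f(y\,|\,a_i^\top x+b_i,\nu_i).
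$$
Here $f(\cdot|\mu,\nu)$ is the Gaussian density with mean $\mu$ and variance $\nu$. Adding a constant to $\sigma$ changes nothing, so we take $\sigma(0)=0$. The sigmoid then becomes $\frac12\tanh(z/2)$.

**Assumptions.**

**(A.1)** The set $\mathcal X\subset\mathbb R^d$ is compact, and $\sigma$ is real analytic on $\mathbb R$.

**(A.2)** We fix a *center* $(w_j^*,\beta_j^*,\theta_j^*)_{j\le k_*}$ with distinct $\theta^*_j$, with $w_1^*\ne0$, and with $(w^*_{k_*},\beta^*_{k_*})=(0,0)$. We write $G_*^\tau$ for the center at temperature $\tau$.

**(A.3)** For the upper bounds only, $X$ has a density bounded away from zero on some ball.

**Local minimax risk.** Let $\mathcal N_k(\rho,T)$ be the set of mixing measures with $\tau\in T$ in which each component of the center is replaced by $N$ copies, for some $N$ with $Nk_*\le k$, subject to the following conditions:

- The routers $w_{ji}$ and biases $\beta_{ji}$ of the copies of component $j$ are within $\rho$ of $w_j^*$ and $\beta_j^*$.
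- These copies share an expert $\theta_j$ within $\rho$ of $\theta_j^*$, where $\rho<\min_j\nu_j^*$.
- The copies of component $k_*$ keep zero router and zero bias.

The value $k=\infty$ allows every finite $N$. For such a measure, expert $j$ receives the total weight
$$
\pi_j(x)=\frac{E_j(x)}{\sum_l E_l(x)},\qquad E_j(x)=\frac1N\sum_{i=1}^N\exp\Big(\frac{\sigma(w_{ji}^\top x)+\beta_{ji}}{\tau}\Big),\qquad E_{k_*}=1. \tag{1}
$$
We study the risk
$$
\mathfrak R_n(k,\rho,T)=\inf_{\hat\tau}\ \sup_{G\in\mathcal N_k(\rho,T)}\mathbb E_G|\hat\tau-\tau(G)|.
$$
For small $\rho$, the class keeps the first router away from zero. This excludes the trivial obstruction of a gate that ignores its input. Our lower bounds hold even if the experts are known. By continuity, the experts in the hard instances can also be perturbed to be pairwise distinct, as Nguyen et al. (2024) require of a true model.

**Technical challenges.**

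**(C.1) No exact symmetry.** For linear scores, Zhang and Zhang (2026) duplicate experts so that all softmax numerators acquire exactly the same factor. An activation destroys this identity, so we must approximate, and only positive weights are available.

At a fixed temperature we use moment matching, a standard source of lower bounds for mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020). In particular, arXiv:2612.13478 offsets a change in a shared Gaussian variance by polynomial interpolation. Our kernel has no heat equation, and its Taylor coefficients can vanish as the temperature varies.

**(C.2) Exponential accuracy.** A low-temperature log-sum-exp approximates a convex function, and differences of these approximate general functions (Calafiore et al., 2020). The usual error is $\tau\log k$ in the scores, which does not make the gate probabilities close. We need error $e^{-c/\tau}$, with nonlinear scores. We obtain it by correcting Laplace's method to about $1/\tau$ orders, in the manner of analytic stationary phase (Sjöstrand, 1982).

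**(C.3) Unboundedly many experts.** A matching upper bound cannot rely on recovering the individual routers. We read the temperature from one contour integral around a pole of the sigmoid. The use of such poles to identify networks goes back to Fefferman (1994).

**Main contributions.** Table 1 summarizes the results.

**1. Temperatures bounded away from zero.** With logarithmically many experts, no entire activation gives a polynomial rate, while the sigmoid does. The two activations recommended by Nguyen et al. (2024) therefore behave differently.

**2. Vanishing temperatures.** We prove exponential lower bounds for general analytic activations and routers. For the sigmoid we prove matching upper bounds on the local class.

*Table 1: Minimax rates for the temperature. The first three rows concern $\mathcal N_k(\rho,T)$. In the last row the routers are not localized, and $m=\dim\mathrm{span}\{w_j^*\}\le\min\{d,k_*-1\}$.*

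| Experts allowed | Temperatures | Activation | Rate |
|---|---|---|---|
| $\gamma\log n$, any $\gamma>0$ | compact interval | entire, e.g. GELU | slower than every $n^{-\alpha}$ |
| any number | compact interval | sigmoid | $\mathcal O(n^{-c})$ |
| at least $C\log n$ | $(0,\bar\tau]$ | analytic, regular center | $\gtrsim1/\log n$, sharp for the sigmoid |
| at least $C(\log n)^m$ | $[c/\log n,\bar\tau]$ | analytic, $\sigma'(0)\ne0$ | bounded away from zero |

**Outline.** Sections 2 and 3 treat the two temperature regimes. Section 4 gives practical implications, and Section 5 concludes. The proofs are in the appendices.

**Notations.** The positive constants $c,C$ may change from line to line. They never depend on $n$, $k$ or $\tau$. With $V$ the Total Variation distance, put $\bar V(G,G')=\sup_{x\in\mathcal X}V(p_G(\cdot|x),p_{G'}(\cdot|x))$. Le Cam's two-point bound states that every estimator satisfies
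$$
\max_{H\in\{G,G'\}}\mathbb E_H|\hat\tau-\tau(H)|\ \ge\ \tfrac12|\tau(G)-\tau(G')|\,\big(1-n\bar V(G,G')\big). \tag{2}
$$

## 2. Temperatures Bounded Away from Zero

### 2.1 Entire Activations

When $T\subset(0,\infty)$ is compact, all parameters of $\mathcal N_k(\rho,T)$ lie in one compact set. The only change from the earlier analyses is that $k$ may grow.

**Theorem 2.1.** *Suppose that $\sigma$ extends to an entire function. Let $T\subset(0,\infty)$ be a compact interval of positive length, let $\rho,\gamma>0$, and let $k_n\ge\gamma\log n$. Then, for every center,*
$$
n^{\alpha}\,\mathfrak R_n(k_n,\rho,T)\to\infty\qquad\text{for every }\alpha>0.
$$
*For GELU, $\mathfrak R_n(k_n,\rho,T)\ge\exp(-C\log n/\log\log\log n)$ for large $n$.*

The proof is in Appendix A.1. The theorem covers all entire activations. Hence no linear independence condition on their derivatives, of any order, can restore a polynomial rate.

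### 2.2 The Sigmoid Activation

The next result shows that Theorem 2.1 fails for activations that are only real analytic. We track the dependence on $\tau$ for use in Section 3.

**Theorem 2.2.** *Let $\sigma$ be the sigmoid, assume (A.3), and fix $\bar\tau>0$. For sufficiently small $\rho$, there is an estimator such that, for all $n\ge2$ and all $G\in\mathcal N_\infty(\rho,(0,\bar\tau])$,*
$$
\mathbb E_G|\hat\tau-\tau(G)|\le C\min\Big\{e^{C/\tau(G)}\,n^{-c},\ \frac1{\log n}\Big\}.
$$

The proof is in Appendix A.2. In particular, $\mathfrak R_n(\infty,\rho,T)\le Cn^{-c}$ for compact $T\subset(0,\infty)$.

## 3. Vanishing Temperatures

A dense-to-sparse gate is meant to reach low temperatures. We now show that an exponential cost in $1/\tau$ is unavoidable there.

### 3.1 Unrestricted Routers

**Theorem 3.1.** *Suppose that $\sigma'(0)\ne0$. Fix any center and any $\rho>0$, and let $m=\dim\mathrm{span}\{w_j^*\}$. For all $\tau^*>0$ and $0<\tau\le c\min\{1,\tau^*\}$, there is a mixing measure $G$ with temperature $\tau$ and at most $C\tau^{-m}$ components such that*
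$$
\bar V(G,G_*^{\tau^*})\le e^{-c/\tau}.
$$
*Its experts are copies of the $\theta_j^*$, and its routers and biases have norm at most $\rho$.*

*The same holds with $m=d$ if $\sigma(w^\top x)$ is replaced by any real-analytic score $\Phi(x,w)$, provided that $x\mapsto\nabla_w\Phi(x,w_0)$ is an injective immersion near $\mathcal X$ for some $w_0$. The routers then lie within $\rho$ of $w_0$.*

The proof is in Appendix B.1. The true temperature $\tau^*$ need not be small. Suppose that we fit $k$ experts with temperatures in $[\tau_{\min},\bar\tau]\ni\tau^*$, and that the admissible routers and biases include a neighborhood of zero. Put $L=\min\{1/\tau_{\min},k^{1/m}\}$. For large $L$, taking $\tau=C/L\le\tau^*/2$ gives two consequences.

**(i)** An estimator that has error below $\tau^*/4$ with probability at least $2/3$ throughout the fitted class distinguishes $G$ from $G_*^{\tau^*}$. It therefore needs $n\ge e^{cL}/3$ samples.

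**(ii)** Theorem 3.5 of Nguyen et al. (2024) bounds the Total Variation distance below by a constant times a Voronoi loss. That loss stays bounded away from zero when $|\tau-\tau^*|\ge\tau^*/2$. The constant is therefore at most $Ce^{-cL}$, at every true model.

### 3.2 Routers Near the Center

The routers in Theorem 3.1 are far from those of the center. To keep them close, we use a condition on the decision boundaries. Let $g_j(x)=\sigma(w_j^{*\top}x)+\beta_j^*$ and $\zeta(z)=z\sigma'(z)$.

**Definition (Regular center).** The center is *regular* if the set
$$
\mathcal Z=\big\{w_j^{*\top}x:\ j<k_*,\ x\in\mathcal X,\ g_j(x)=\max_{l\ne j}g_l(x)\big\}
$$
lies in an open interval on which $\zeta'$ and $(\sigma'/\zeta')'$ do not vanish.

**Example.** For the sigmoid, $\sigma'/\zeta'=1/(1-z\tanh(z/2))$. The interval must avoid only $0$ and $\pm z_0$, where $z_0\approx1.54$. If $k_*=2$, then $\mathcal Z$ has at most one point, so the center is regular for all but three values of $\beta_1^*$. For a general analytic $\sigma$, the points to be avoided form a discrete set unless $\sigma$ is a monomial.

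**Theorem 3.2.** *Suppose that the center is regular, and let $\rho>0$. There is a constant $\lambda\in[3/4,5/4]\setminus\{1\}$ such that, for every $\tau\le c$, some $G\in\mathcal N_{C/\tau}(\rho,\{\lambda\tau\})$ satisfies*
$$
\bar V(G,G_*^\tau)\le e^{-c/\tau}.
$$
*Consequently, $\mathfrak R_n(k_n,\rho,(0,\bar\tau])\ge c/\log n$ for large $n$ whenever $k_n\ge C\log n$.*

The proof is in Appendix B.2. For the sigmoid, Theorem 2.2 matches this bound.

**Corollary 3.3.** *Let $\sigma$ be the sigmoid, assume (A.3), and let $\rho$ be sufficiently small. Suppose that the center is regular or that $k_*=2$. If $C\log n\le k_n\le\infty$, then*
$$
\mathfrak R_n(k_n,\rho,(0,\bar\tau])\asymp\frac1{\log n}.
$$
*Moreover, fix a sufficiently small $\epsilon>0$. For $k\ge C/\tau$, the least $n$ with $\mathfrak R_n(k,\rho,[\tau,2\tau])\le\epsilon\tau$ is $e^{\Theta(1/\tau)}$ as $\tau\to0$.*

## 4. Practical Implications

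**1. Interpreting a fitted temperature.** With redundant experts, very different temperatures can describe almost the same conditional density. A learned temperature then need not measure how sharply the data are routed among the distinct experts. Our hard instances share their experts, so this is not an obstacle to prediction.

**2. Choosing the activation.** The sigmoid and GELU are separated by their complex singularities. On compact temperature ranges, the local minimax rate favors the sigmoid.

**3. Controlling redundancy.** By Theorem 3.1, changing to another analytic router of the kind covered there does not remove the exponential cost. One must restrict the fitted class, for example through the number of experts or the lowest temperature.

## 5. Concluding Remarks

The polynomial rate for the temperature of an activation gate does not extend to logarithmically many experts when the activation is entire. Near a given model it does extend for the sigmoid, at a cost $e^{\Theta(1/\tau)}$. These are statements about uniformity, and they do not contradict bounds for a fixed number of experts on a fixed parameter space.

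Three questions remain open. We have no upper bound matching Theorem 2.1. Theorem 2.2 concerns only the local class, and we have not optimized its exponent. We also do not know whether the $\tau^{-m}$ components in Theorem 3.1 are necessary.

## Appendix A. Proofs for Section 2

### A.1 Proof of Theorem 2.1

Write $s=1/\tau$, which ranges over an interval of length $\ell>0$. Since $\sigma(0)=0$, we have
$$
e^{s\sigma(z)}=\sum_{l\ge0}P_l(s)z^l,
$$
where $P_l$ is a real polynomial of degree at most $l$. Let $N$ be large.

**Step 1: Choosing two temperatures.** The non-zero polynomials among $P_0,\dots,P_{N-1}$ have at most $N^2/2$ complex roots in total. The real points within $\ell/(4N^2)$ of a root have measure at most $\ell/4$. We can therefore choose $s$ in the lower half of the interval, at distance at least $\ell/(4N^2)$ from all roots.

Let $s'=s+\Delta$ with $0<\Delta\le2^{-N}$. Put $\lambda_l=P_l(s)/P_l(s')$, or $\lambda_l=1$ if $P_l\equiv0$. Factoring $P_l$ gives $|\lambda_l-1|\le CN^3\Delta$ for $l<N$.

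**Step 2: Matching moments.** Let $\rho'=\min\{1,\rho/\max_j\|w_j^*\|\}$ and $c_i=1+\rho'i/N$ for $1\le i\le N$. Define $p_1,\dots,p_N$ by the Vandermonde system
$$
\sum_i(p_i-1)c_i^l=(\lambda_l-1)\sum_ic_i^l,\qquad0\le l<N. \tag{3}
$$
Row $i$ of the inverse matrix consists of the coefficients of the $i$-th Lagrange polynomial. Their absolute values sum to at most
$$
\prod_{i'\ne i}\frac{1+c_{i'}}{|c_i-c_{i'}|}\le\frac{(3N/\rho')^{N-1}}{(i-1)!\,(N-i)!}\le(6e/\rho')^N.
$$
Thus $|p_i-1|\le C_0^N\Delta$, where $C_0\ge1$ depends only on $\rho'$ and $T$. Take $\Delta=(2C_0)^{-N}$, so that $|p_i-1|\le2^{-N}$.

For $j<k_*$, give both $G$ and $G'$ the routers $c_iw_j^*$. Give $G$ the temperature $1/s$ and the biases $\beta_j^*$. Give $G'$ the temperature $1/s'$ and the biases $(s\beta_j^*+\log p_i)/s'$. Both use the experts of the center. For large $N$, both belong to $\mathcal N_{Nk_*}(\rho,T)$, and their temperatures differ by at least $c\Delta$.

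**Step 3: Bounding the distance.** For $j<k_*$, the numerators in (1) satisfy $E_j(x)-E_j'(x)=e^{s\beta_j^*}D_N(w_j^{*\top}x)$, where
$$
D_N(z)=\frac1N\sum_i\big(e^{s\sigma(c_iz)}-p_ie^{s'\sigma(c_iz)}\big).
$$
This function is entire, and by (3) it vanishes to order at least $N$ at zero. Let $Z\ge1$ bound all $|w_j^{*\top}x|$ on $\mathcal X$, and put $M(R)=\max_{|z|\le2RZ}|\sigma(z)|$. We apply the Schwarz lemma on the disc of radius $RZ$. Since the denominator in (1) is at least one, we obtain
$$
\bar V(G,G')\le Ce^{CM(R)}R^{-N}\qquad\text{for every }R>1. \tag{4}
$$

Given $\alpha$, choose $0<\gamma'\le\gamma/k_*$ with $\gamma'\log(2C_0)<\alpha$. Take $N=\lfloor\gamma'\log n\rfloor$ and $R=e^{2/\gamma'}$. Then (4) is $\mathcal O(n^{-2})$, and (2) gives $\mathfrak R_n\ge cn^{-\gamma'\log(2C_0)}$. This proves the first claim.

For GELU, $M(R)\le e^{CR^2}$. Take $R=c\sqrt{\log\log n}$, with $c$ so small that $M(R)\le\sqrt{\log n}$, and take $N=\lceil2\log n/\log R\rceil=o(\log n)$. Then (4) is $o(1/n)$, and (2) gives the second claim. ∎

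### A.2 Proof of Theorem 2.2

It suffices to consider large $n$.

**Step 1: Estimating the total weights.** In the ball of (A.3), choose an interior point $x_0$ such that $w_1^{*\top}x_0\ne0$ and the pairs $\vartheta_j^*=(a_j^{*\top}x_0+b_j^*,\nu_j^*)$ are distinct. The $3k_*$ functions $f,\partial_\mu f,\partial_\nu f$ at these pairs are linearly independent, being polynomials of degrees $0,1,2$ times distinct Gaussians. Hence they have a bounded dual system $\chi:\mathbb R\to\mathbb R^{3k_*}$.

Put $\Lambda(\vartheta)=\int\chi(y)f(y|\vartheta)\,dy$. For probability vectors $\pi,\pi'$ and pairs $\vartheta_j,\vartheta_j'$ within $r$ of $\vartheta_j^*$,
$$
\sum_j\big(\pi_j\Lambda(\vartheta_j)-\pi_j'\Lambda(\vartheta_j')\big)=(\mathrm{Id}+\mathcal O(r))\,\big(\pi_j-\pi_j',\ \pi_j'(\vartheta_j-\vartheta_j')\big)_{j\le k_*}. \tag{5}
$$
For small $r$, the left side therefore has norm at least $\|\pi-\pi'\|/2$. Choose a cube $Q$ centered at $x_0$, and choose $\rho$, so small that (5) applies to all experts of the class at all $x\in Q$. We also require that $w^\top x_0/w_1^{*\top}x_0\in[0.9,1.1]$ whenever $\|w-w_1^*\|\le\rho$.

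Divide $Q$ into equal cubic cells of side $\delta\asymp n^{-1/(d+3)}$. Say that $G'$ *fits* if every cell contains a sample point and, in every cell, the average of $\chi(Y_i)-\mathbb E_{G'}[\chi(Y)\,|\,X=X_i]$ has norm less than $\delta$. This is an open condition on $G'$. Let $\hat\tau$ be the temperature of the first fitting element of a fixed countable dense subset of the class, or $\bar\tau$ if there is none.

By the Chernoff and Hoeffding inequalities, with probability at least $1-C\delta^{-d}e^{-c/\delta}$, every cell contains at least $c\delta^{-3}$ points and the true $G$ fits. The expert means vary by $\mathcal O(\delta)$ within a cell. So if $G$ and $G'$ both fit, (5) gives
$$
|\bar\pi_j-\bar\pi_j'|\le C\delta\quad\text{in every cell}, \tag{6}
$$
where bars denote averages over the sample points of the cell.

We will show that (6) implies
$$
|\tau-\tau'|\le e^{C/\max\{\tau,\tau'\}}\,\delta^{c}. \tag{7}
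$$
This gives the first bound of the theorem. For the second, let $C'$ be large. If $\max\{\tau,\tau'\}\le C'/\log n$, there is nothing to prove. Otherwise, (7) is polynomially small in $n$.

By symmetry, assume $\tau\ge\tau'$. Since $\tau\le\bar\tau$, constant factors can be absorbed into $e^{C/\tau}$. We may assume $\delta\le e^{-C_1/\tau}$ for a large constant $C_1$, because (7) is trivial otherwise.

**Step 2: Comparing the numerators.** We have $|\log E_j|\le C/\tau$, and hence $\pi_j\ge e^{-C/\tau}$. The ratio $\bar\pi_1/\bar\pi_{k_*}$ is a weighted average of $E_1$ over the cell, and likewise for $G'$. By (6), every cell therefore contains points $x,x'$ with
$$
|\log E_1(x)-\log E_1'(x')|\le e^{C/\tau}\delta\le1. \tag{8}
$$

Consider the cells containing two fixed points $(1\pm r')x_0\in Q$. Between these cells, all the scores $\sigma(w_{1i}'^{\top}x)$ change by at least $c$, in the same direction. Thus $\log E_1'$ changes by at least $c/\tau'$, and (8) forces $1/\tau'\le C/\tau$.

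Both $\log E_1$ and $\log E_1'$ are now bounded by $C/\tau$ and are $(C/\tau)$-Lipschitz. Hence (8) gives $\sup_Q|E_1-E_1'|\le e^{C/\tau}\delta$.

**Step 3: Analytic continuation.** Put $s=1/\tau$, and restrict $E_1$ to the line through $0$ and $x_0$:
$$
A(z)=E_1\Big(\frac{zx_0}{w_1^{*\top}x_0}\Big)=\sum_i\mu_ie^{s\sigma(c_iz)}.
$$
Here $c_i\in[0.9,1.1]$, $\mu_i>0$ and $|\log\sum_i\mu_i|\le C/\tau$. Define $s'$ and $\widetilde A$ in the same way from $G'$. Step 2 bounds $A-\widetilde A$ on a fixed real segment $J$.

All singularities lie in $\mathcal P=\{(2l+1)\mathrm i\pi/u:\ l\in\mathbb Z,\ u\in[0.9,1.1]\}$. The circle $\Gamma=\{|z-\mathrm i\pi|=1\}$ avoids $\mathcal P$ and encloses exactly the part with $l=0$. Fix a bounded connected open set $U\supset J\cup\Gamma$ whose closure avoids $\mathcal P$. On $U$, both $A$ and $\widetilde A$ are bounded by $e^{C/\tau}$.

The two-constants theorem (Ransford, 1995) gives $c=c(U,J,\Gamma)\in(0,1)$ such that $\sup_\Gamma|F|\le(\sup_J|F|)^c(\sup_U|F|)^{1-c}$ for all bounded holomorphic $F$ on $U$. Hence
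$$
\sup_\Gamma|A-\widetilde A|\le e^{C/\tau}\delta^c. \tag{9}
$$

**Step 4: Reading off the temperature.** Let $v(t)=\sigma(\mathrm i\pi+t)=\frac12\coth(t/2)$, and put
$$
r_1(s)=\operatorname*{Res}_{t=0}e^{sv(t)},\qquad r_2(s)=\operatorname*{Res}_{t=0}te^{sv(t)}.
$$
Both are real for real $s$. The substitution $c_iz=\mathrm i\pi+t$ gives
$$
I:=\frac1{2\pi\mathrm i}\oint_\Gamma zA(z)\,dz=\big(r_2(s)+\mathrm i\pi r_1(s)\big)\sum_i\mu_ic_i^{-2}.
$$
The last sum is real and positive, so the argument of $I$ depends on the temperature alone.

Since $v'=\frac14-v^2$, integration by parts in $t$ yields
$$
r_1''=\tfrac14r_1,\qquad r_2''=\tfrac14r_2+r_1/s.
$$
The initial values are $r_1(0)=r_2(0)=r_2'(0)=0$ and $r_1'(0)=1$. Thus $r_1(s)=2\sinh(s/2)$ and $(r_2'r_1-r_2r_1')'=r_1^2/s$. The ratio $q=r_2/r_1$ therefore satisfies
$$
q'(s)=\frac1{r_1(s)^2}\int_0^s\frac{r_1(u)^2}{u}\,du\ \ge\ ce^{-s}\qquad\text{for }s\ge1/\bar\tau .
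$$

Now $q(s)=\pi\,\mathrm{Re}\,I/\mathrm{Im}\,I$, with $\mathrm{Im}\,I\ge e^{-C/\tau}$ and $|I|\le e^{C/\tau}$. The same holds for $G'$. By (9), $|q(s)-q(s')|\le e^{C/\tau}\delta^c$. As $s,s'\le C/\tau$, the bound on $q'$ gives $|s-s'|\le e^{C/\tau}\delta^c$. This proves (7). ∎

## Appendix B. Proofs for Section 3

Both theorems rest on one approximation lemma. Its hypothesis says that $h$ is strongly convex as a function of the tangent features of the router.

**Lemma B.1.** *Let $K\subset\mathbb R^m$ be compact, and let $\Phi(x,w)$ be real analytic near $K\times\{w_0\}$, where $w_0\in\mathbb R^p$. Put $\xi(x)=\nabla_w\Phi(x,w_0)$. Suppose that on a neighborhood $\Omega$ of $K$, the Jacobian $\xi'$ has rank $m$ and there are analytic functions $h$ and $v$ with*
$$
h(x)-h(y)-v(y)^\top(\xi(x)-\xi(y))\ge c_0\|x-y\|^2,\qquad x,y\in\Omega, \tag{10}
$$
*for some $c_0>0$. Let $\varphi$ be real analytic on $\Omega$, and let $\rho>0$.*

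*Then for every sufficiently small $\kappa>0$, there are $c,C>0$ with the following property. For $|\varepsilon|\le c$ and $0<\tau\le c$, there are at most $C\tau^{-m}$ pairs $(w_i,\beta_i)$, with $\|w_i-w_0\|\le\rho$ and $|\beta_i|\le\rho$, such that uniformly on $K$,*
$$
\sum_i\exp\Big(\frac{\Phi(x,w_i)+\beta_i}{\tau}\Big)=\exp\Big(\frac{\Phi(x,w_0)+\kappa h(x)+\varepsilon\varphi(x)}{\tau}\Big)\big(1+\mathcal O(e^{-c/\tau})\big).
$$

We prove the lemma in Appendix B.3.

### B.1 Proof of Theorem 3.1

Consider first a general score. An injective immersion $\xi$ is bi-Lipschitz on a compact neighborhood of $K=\mathcal X$. Hence (10) holds with $h=\|\xi\|^2/2$ and $v=\xi$, because its left side is then $\|\xi(x)-\xi(y)\|^2/2$.

For each $j\le k_*$, apply the lemma with $\varphi_j=\Phi(\cdot,w_j^*)+\beta_j^*$, with $\varepsilon=\tau/\tau^*$, and with the same $\kappa$. Attach the expert $\theta_j^*$ to the resulting pairs. Its total softmax numerator is
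$$
e^{(\Phi(x,w_0)+\kappa h(x))/\tau}\,e^{\varphi_j(x)/\tau^*}\big(1+\mathcal O(e^{-c/\tau})\big).
$$
The first factor does not depend on $j$, so it cancels in the softmax. The expert weights thus agree with those of $G_*^{\tau^*}$ up to $\mathcal O(e^{-c/\tau})$. Decreasing $c$ gives the stated bound.

For an activation gate, project $x$ onto $\mathrm{span}\{w_j^*\}\cong\mathbb R^m$ and use routers in that subspace. At $w_0=0$ we have $\xi(x)=\sigma'(0)x$, so the argument above applies. ∎

### B.2 Proofs of Theorem 3.2 and Corollary 3.3

The set $\mathcal Z$ is compact. Choose a compact interval $K$, inside the interval of regularity, whose interior contains $\mathcal Z$. We use the lemma with $m=p=1$, $\Phi(z,u)=\sigma(uz)$ and $w_0=1$, so that $\xi=\zeta$.

Near $K$, the map $\zeta$ is a diffeomorphism. The second derivative of $\sigma\circ\zeta^{-1}$ at $\zeta(z)$ is $(\sigma'/\zeta')'(z)/\zeta'(z)\ne0$. So (10) holds for one of the two choices $h=\pm\sigma$, with $v=h'/\zeta'$.

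Take $\varphi=0$, a small tolerance $\rho_1$, and $\lambda=1\pm\kappa$ with the same sign as in $h$. At temperature $\lambda\tau$, the lemma gives $N\le C/\tau$ pairs $(u_i,\beta_i)$ with
$$
\sum_i\exp\Big(\frac{\sigma(u_iz)+\beta_i}{\lambda\tau}\Big)=e^{\sigma(z)/\tau}\big(1+\mathcal O(e^{-c/\tau})\big),\qquad z\in K.
$$
For $j<k_*$, set $w_{ji}=u_iw_j^*$ and $\beta_{ji}=\beta_i+\lambda\beta_j^*+\lambda\tau\log N$. Keep the experts of the center. For small $\rho_1,\kappa,\tau$, this defines $G\in\mathcal N_{Nk_*}(\rho,\{\lambda\tau\})$. Its numerators satisfy
$$
E_j(x)=e^{g_j(x)/\tau}\big(1+\mathcal O(e^{-c/\tau})\big)\qquad\text{if }j=k_*\text{ or }w_j^{*\top}x\in K. \tag{11}
$$

Call $j<k_*$ *uncovered* at $x$ if $w_j^{*\top}x\notin K$. By compactness and the definition of $\mathcal Z$, there is $\gamma_0>0$ such that $|g_j(x)-\max_{l\ne j}g_l(x)|\ge\gamma_0$ whenever $j$ is uncovered. This $\gamma_0$ depends only on $K$ and the center. Taking $\rho_1,\kappa,\tau$ small, we also have, for all $j$ and $x\in\mathcal X$,
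$$
|\tau\log E_j(x)-g_j(x)|\le C(\rho_1+\kappa)+\tau\log N\le\gamma_0/4.
$$

If an uncovered expert has the largest score at $x$, both gates give it weight $1-\mathcal O(e^{-\gamma_0/(2\tau)})$. Otherwise, both gates give all uncovered experts weight $\mathcal O(e^{-\gamma_0/(2\tau)})$, and (11) matches the remaining numerators. In both cases the weights agree up to $\mathcal O(e^{-c/\tau})$, which proves the first claim. The risk bound follows from (2) with $\tau=c/(2\log n)$. ∎

For Corollary 3.3, both upper bounds follow from Theorem 2.2. If $k_*=2$, moving $\beta_1^*$ by less than $\rho/2$ makes the center regular, and we work in the class of radius $\rho/2$ around the new center. Theorem 3.2 then gives the lower bound $c/\log n$. Applied at temperature $3\tau/2$, it also gives, through (2),
$$
\mathfrak R_n(k,\rho,[\tau,2\tau])\ge\tfrac34|\lambda-1|\,\tau\,(1-ne^{-c/\tau}).
$$
For $\epsilon<\frac38|\lambda-1|$, a risk of at most $\epsilon\tau$ therefore requires $n\ge e^{c/\tau}/2$. ∎

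### B.3 Proof of Lemma B.1

Let $D\subset\Omega$ be a finite union of closed cubes with disjoint interiors such that $K\subset\operatorname{int}D$. Write $\varepsilon=\kappa\eta$ and $\psi=\Phi(\cdot,w_0)+\kappa h+\varepsilon\varphi$.

**Step 1: Scores that touch $\psi$ from below.** The function
$$
\Phi_\kappa(x,u)=\frac{\Phi(x,w_0+\kappa u)-\Phi(x,w_0)}{\kappa}
$$
extends analytically to $\kappa=0$, where it equals $u^\top\xi(x)$. We seek $\tilde v(y)=v(y)+\xi'(y)u(y)$, with $u(y)\in\mathbb R^m$, such that
$$
\nabla_x\Phi_\kappa(y,\tilde v(y))=\nabla h(y)+\eta\nabla\varphi(y).
$$
Condition (10) implies $\nabla h=\xi'^\top v$. So $u=0$ is a solution at $\kappa=\eta=0$, and the Jacobian in $u$ there is the invertible matrix $\xi'^\top\xi'$. The analytic implicit function theorem gives a solution near $D$, jointly analytic in $(y,\kappa,\eta)$ for small $\kappa$ and $\eta$.

Define
$$
F(x,y)=h(x)+\eta\varphi(x)-\Phi_\kappa(x,\tilde v(y)),\qquad\Psi(x,y)=F(x,y)-F(y,y).
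$$
Both $\Psi$ and $\nabla_x\Psi$ vanish on the diagonal, and hence so does $\nabla_y\Psi$. As $(\kappa,\eta)\to0$, the function $\Psi$ converges in $C^2$, on a compact neighborhood of $D\times D$, to the left side of (10). Therefore, for small $\kappa$ and $|\eta|\le\eta_0$,
$$
\Psi(x,y)\ge\tfrac12c_0\|x-y\|^2\qquad\text{on }D\times D. \tag{12}
$$

Put $w(y)=w_0+\kappa\tilde v(y)$. Fix $\kappa$ so small that also $\|w(y)-w_0\|\le\rho$ and $\kappa|F(y,y)|\le\rho/2$ on $D$. With $\hbar=\tau/\kappa$, the definitions give
$$
e^{-\Psi(x,y)/\hbar}=\exp\Big(\frac{\Phi(x,w(y))+\kappa F(y,y)-\psi(x)}{\tau}\Big). \tag{13}
$$
It remains to approximate the constant $1$ by a positive combination of these functions. By compactness, all constants below are uniform in $|\eta|\le\eta_0$ and $x\in K$.

**Step 2: A positive mixing density.** Put $t=y-x$. Near the diagonal, write
$$
\Psi=\tfrac12t^\top S(x,y)t,\qquad\nabla_y\Psi=H(x,y)t,
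$$
where $S$ and $H$ are analytic and $S$ is symmetric. On the diagonal, $H=S$ is positive definite by (12). Let $e_0=\det\partial_y(S^{1/2}t)$. Define the complex domains
$$
U_\varrho=\{(x,y):\ \operatorname{dist}_\infty(y,D)<\varrho,\ \|t\|_\infty<\varrho\},
$$
with supremum norms $\|\cdot\|_\varrho$. Fix $r>0$ so small that the following hold:

- The functions $e_0$ and $H^{-1}$ are bounded and holomorphic on $U_{2r}$.
- For $x\in K$, the function $\Psi(x,\cdot)$ is bounded and holomorphic within distance $r$ of $D$.
- For $x\in K$, the real ball $B_x$ of radius $r/2$ around $x$ lies in $D$, and $y\mapsto S^{1/2}t$ is a diffeomorphism on $B_x$.

A change of variables gives
$$
\int_{B_x}e_0\,e^{-\Psi/\hbar}\,dy=(2\pi\hbar)^{m/2}+\mathcal O(e^{-c/\hbar}). \tag{14}
$$
The amplitude $e_0$ depends on $x$, which a mixing density may not. We remove this dependence one order in $\hbar$ at a time.

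Let $e_l$ be bounded and holomorphic on $U_\varrho$, where $r\le\varrho\le2r$, and put $a_l(y)=e_l(y,y)$. Keeping $y$ fixed and setting the coordinates of $t$ to zero one after another, we obtain
$$
e_l(x,y)-a_l(y)=t^\top q_l(x,y),
$$
where the entries of $q_l$ are holomorphic divided differences. The maximum principle in each coordinate of $t$ bounds these entries by $2\|e_l\|_\varrho/r$ on the *same* domain $U_\varrho$. Set
$$
W_l=H^{-\top}q_l,\qquad e_{l+1}=\operatorname{div}_yW_l,
$$
where the divergence is taken at fixed $x$. Then $e_l-a_l=W_l^\top\nabla_y\Psi$. The divergence theorem and (12) give
$$
\int_{B_x}(e_l-a_l)e^{-\Psi/\hbar}dy=\hbar\int_{B_x}e_{l+1}e^{-\Psi/\hbar}dy+\mathcal O\big(\|e_l\|_r\,e^{-c/\hbar}\big). \tag{15}
$$

Each iteration takes only one derivative, so Cauchy's estimate gives $\|e_{l+1}\|_{\varrho-\Delta}\le C\|e_l\|_\varrho/\Delta$. We make $L$ iterations, starting at $\varrho=2r$ and using $\Delta=r/L$. This yields $\|e_l\|_r\le C(C_2L)^l$ for $l\le L$. Take $L=\lfloor\theta/(C_2\hbar)\rfloor$ for a small fixed $\theta\in(0,1/2)$. Then $\hbar^l\|e_l\|_r\le C\theta^l$ for all $l\le L$.

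Define $a=\sum_{l<L}\hbar^la_l$. This function is bounded and holomorphic within distance $r$ of $D$, and it is real on $D$. Moreover, $a=a_0+\mathcal O(\theta)$ and $a_0(y)=\sqrt{\det S(y,y)}\ge c$. Hence $c\le a\le C$ on $D$ once $\theta$ is small.

Multiply (15) by $\hbar^l$ and sum over $l<L$. The sum telescopes, and its last term is $\mathcal O(\theta^L)=\mathcal O(e^{-c/\hbar})$. We combine this with (14), and use (12) to extend the integral from $B_x$ to $D$. The result is
$$
(2\pi\hbar)^{-m/2}\int_Da(y)e^{-\Psi(x,y)/\hbar}\,dy=1+\mathcal O(e^{-c/\hbar}). \tag{16}
$$

**Step 3: Discretization.** The integrand in (16) is holomorphic and bounded by $Ce^{C/\hbar}$ within distance $r$ of $D$. Subdivide $D$ into a fixed number of cubes of side at most $r/4$. On each cube, the Taylor polynomial of total degree less than $M$ at its center approximates the integrand within $Ce^{C/\hbar}2^{-M}$.

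On each cube, use the tensor Gauss–Legendre rule with $M$ nodes per coordinate. It integrates these polynomials exactly and has positive weights. With $M=\lceil C_3/\hbar\rceil$ and $C_3$ large, the quadrature error is $\mathcal O(e^{-c/\hbar})$.

The weights $\omega_i$ lie between $cM^{-2m}$ and $C$. Indeed, a weight of the rule on $[-1,1]$ is the reciprocal of the sum of the squares of the first $M$ orthonormal Legendre polynomials at its node, and this sum is at most $M^2/2$.

We have obtained at most $C\tau^{-m}$ nodes $y_i\in D$ such that, with $\mu_i=(2\pi\hbar)^{-m/2}\omega_ia(y_i)>0$,
$$
\sum_i\mu_ie^{-\Psi(x,y_i)/\hbar}=1+\mathcal O(e^{-c/\tau}),\qquad|\log\mu_i|\le C\log(1/\tau).
$$
Set $w_i=w(y_i)$ and $\beta_i=\kappa F(y_i,y_i)+\tau\log\mu_i$. Then $|\beta_i|\le\rho$ for small $\tau$, and (13) gives the lemma. ∎
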